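# REGULAR SUBGRAPHS AND THE WORST CASE OF THE GREEDY HEURISTIC FOR THE K-FACILITY LOCATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative error of the greedy heuristic for opening a prescribed number of uncapacitated facilities is below $1/e$. This article determines the margin, up to absolute constant factors, from the order in which each demand ranks the sites. In a set of at most $K$ sites, join two sites if some demand prefers both to all the others. Let $p$ be the largest degree of a regular subgraph obtained in this way. For every revenue matrix, the worst error is $1/e-\Theta(1/p)$, where the worst case allows deleting sites, changing each demand's revenues monotonically and opening up to $K$ facilities. The guarantee is certified by an ex-post bound that needs no knowledge of $p$. Thus, for revenues that decrease with distance in a way specific to each demand, the error stays away from $1/e$ on trees, on planar networks and in the Euclidean plane, but not in three-dimensional space. The constants are not optimized.

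## 1. Introduction

The greedy heuristic is the standard first approach to the $K$-facility location problem. Cornuéjols, Fisher and Nemhauser [6] proved that its relative error is at most $(1-1/K)^K=1/e-\Theta(1/K)$. Thizy [9] refined this with an ex-post bound calculated from the greedy increments. He also derived a bound, first obtained with Cornuéjols, for 0–1 revenues with at most $d$ ones per column; it has the form $1/e-\Theta(1/d)$. He observed that neither a-priori bound implies the other. In his experiments on trees and planar point sets, the ex-post bound rises to about one third while the actual error is a few percent at most.

These observations raise a question. Suppose that we know only how each demand ranks the sites. Which feature of the rankings decides how close the error can come to $1/e$? The answer is a single number $p$, the largest degree of a regular graph formed by pairs of sites that compete for a demand. The margin below $1/e$ is always at least a constant times $1/p$. Conversely, *every* system of rankings admits revenues, on a subset of the sites, for which the margin is at most a constant times $1/p$. Since $p\le K-1$ and $p\le d$, the orders of magnitude of both classical bounds are special cases.

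Two earlier works give sufficient conditions for an improvement in the case of maximum coverage.

- Badanidiyuru, Kleinberg and Lee [1] bound the greedy error by $(1-1/r)^r$ when the "covering multiplicity" is $r$. They obtain $1/4$ for half-planes and show that $1/e$ is tight for half-spaces in $\mathbb R^4$. Dimension three is treated below.
- Bhore, Chan and Manurangsi [2] obtain a margin $\Omega(1/c^2)$ for set systems whose 2-shallow cell complexity is at most $cn$. Their algorithm chooses among linear programming rounding, the greedy heuristic, and a greedy heuristic started from a packing. It also handles budgets and unions of such systems, which are not covered here. For a single such system and a cardinality constraint, our result gives the larger margin $\Omega(1/c)$ for the unmodified heuristic. It also replaces their hypothesis by a weaker one that is necessary and sufficient for this heuristic.

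For several geometric classes, local search yields approximation schemes [4]. The present results concern the greedy heuristic itself.

Sections 2 and 3 set out the problem and the heuristic. Section 4 defines the ex-post bound. Section 5 proves the guarantee and its converse. Section 6 evaluates $p$ for common types of data, and Section 7 lists remaining questions.

## 2. Problem formulation

There are $m\ge1$ demands, $n\ge2$ sites, real revenues $C=(c_{ij})$ and real fixed costs $f_j$. Exactly $K$ facilities are opened, where $2\le K\le n$:

$$\max\ \sum_{i,j}c_{ij}x_{ij}-\sum_j f_jy_j$$

$$\text{subject to}\quad \sum_j x_{ij}=1,\qquad 0\le x_{ij}\le y_j\le1,\qquad \sum_j y_j=K,\qquad y_j\text{ integer}.$$

With zero fixed costs, this has the same value as the problem of opening at most $K$ facilities. Let $z^*$ be the optimum, $z$ the optimum of the linear relaxation and $z_G$ the greedy value. As in [6, 9], errors are measured from the reference value

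$$z_R=\sum_i\min_j c_{ij}-KF,\qquad F=\max_j f_j .$$

The *error* of the heuristic is $(z^*-z_G)/(z^*-z_R)$. Ratios of this kind are read as $0$ when the denominator vanishes.

For a set $J$ of sites, let $D(J)$ be the simple graph on $J$ in which $j$ and $j'$ are adjacent if some demand $i$ satisfies

$$\min(c_{ij},c_{ij'})>c_{il}\quad\text{for all }l\in J\setminus\{j,j'\}.$$

Such a demand is a *witness* of the edge. This is the ordinal analogue of the Delaunay graph. A demand witnesses at most one edge of $D(J)$, and an edge survives when other sites are deleted from $J$. Define

$$p(C,K)=\max\{r:\ D(J)\text{ has an }r\text{-regular subgraph for some }J\text{ with }|J|\le K\}.$$

Subgraphs need not be spanning or induced. Sets of two sites show that $p(C,K)\ge1$.

An instance is *derived from* $(C,K)$ if it has:

- a subset of the sites, with arbitrary fixed costs;
- revenues $c'_{ij}=\varphi_i(c_{ij})$, where each $\varphi_i$ is nondecreasing;
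- a number $K'$ of facilities to open, with $2\le K'\le K$.

A strict preference in $C'$ is also one in $C$, so

$$p(C',K')\le p(C,K).\tag{1}$$

## 3. The greedy heuristic

It is convenient to use the standard decomposition of the objective into weighted sets of sites, called *cells*. If the distinct revenues of Demand $i$ are $v_0<v_1<\cdots$, create for each $l\ge1$ the cell $\{j:c_{ij}\ge v_l\}$, with weight $v_l-v_{l-1}$. For each site with $f_j<F$, create the cell $\{j\}$, with weight $F-f_j$. Write $w_A$ for the weight of Cell $A$.

For a given fractional or integer $y$, each demand is best served by its sites in order of decreasing revenue. The objective value is therefore

$$z_R+\sum_A w_A\min\{1,y(A)\},\qquad y(A)=\sum_{j\in A}y_j.\tag{2}$$

The heuristic chooses distinct sites $j_1,\dots,j_K$. Each maximizes the weight of the cells that it meets for the first time, with ties broken arbitrarily. Let $\tau(A)$ be the first index $t$ with $j_t\in A$, or $\infty$ if there is none. Put

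$$M_j(t)=\sum_{A\ni j,\ \tau(A)>t}w_A,\qquad \rho_{t+1}=\max_jM_j(t),\qquad G_t=\rho_1+\dots+\rho_t .$$

Both $M_j(t)$ and $\rho_t$ are nonincreasing in $t$. The cells with $\tau(A)=t$ have total weight $\rho_t$, and $z_G=z_R+G_K$.

## 4. A Lagrangian bound

For $0\le u_A\le1$ we have $\min\{1,y(A)\}\le u_A+(1-u_A)y(A)$. Hence (2) gives

$$z-z_R\le L(u):=\sum_Aw_Au_A+K\max_j\sum_{A\ni j}w_A(1-u_A).\tag{3}$$

Let $u^t$ be the indicator of the cells with $\tau(A)\le t$. Then $L(u^t)=G_t+K\rho_{t+1}$, and the bounds of [6, 9] are deduced from these values.

These values alone cannot detect $p$. For example, give each of $K$ sites one private demand, with revenues $(1-1/K)^t$ for $t=0,\dots,K-1$, and no fixed costs. Then $p=1$ and the heuristic is optimal. Yet every $L(u^t)$ equals $K$, which certifies only the error $(1-1/K)^K$.

The following procedure averages the greedy multipliers and then raises some of them. Put $t_1=\lceil K/4\rceil$, $t_2=\lfloor3K/4\rfloor$ and $q=\lceil K/100\rceil$. A cell is a *middle cell* if $t_1<\tau(A)\le t_2$. The *middle weight* of Site $j$ is the weight of the middle cells containing it, namely $M_j(t_1)-M_j(t_2)$.

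**Step 1.** Let $U_0=\min_{0\le t<K}L(u^t)$. Let $\bar u$ and $\bar M_j$ be the averages of $u^t$ and $M_j(t)$ over $t=0,\dots,K-1$. All cells are unmarked.

**Step 2.** Scan the sites in order of nonincreasing $\bar M_j$. If at least half of the middle weight of the current site is unmarked, *keep* the site and mark all its middle cells. Stop when $q$ sites have been kept or all sites have been scanned.

**Step 3.** Let $\chi$ be the indicator of the marked cells and $U_1=\min_{0\le\theta\le1/4}L(\bar u+\theta\chi)$.

**Step 4.** Return $U=z_R+\min\{U_0,U_1\}$.

A middle cell has $\bar u_A=1-\tau(A)/K<3/4$, so the multipliers of Step 3 are admissible. Thus $z^*\le z\le U$.

The heuristic already calculates every $M_j(t)$. The marked cells of a demand always form an initial segment of its middle revenue levels, so Step 2 takes $O(mn+n\log n)$ operations. Step 3 is a linear program in two variables.

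## 5. Worst-case analysis

The first lemma shows that the ex-post bound can be close to $1/e$ only if some $D(J)$ contains a graph whose average degree is large and comparable to its maximum degree.

**Lemma 1.** Let $0<\eta\le10^{-5}$. At least one of the following holds:

(i) $\dfrac{U-z_G}{U-z_R}\le\dfrac1e-\dfrac{\eta}{20}$;

(ii) for some $J$ with $|J|\le K$, the graph $D(J)$ has a subgraph with maximum degree at most $1/\eta$ and at least $10^{-16}K/\eta$ edges.

*Proof.* If $U_0=0$, then (i) holds. Otherwise scale the weights so that $U_0=K$. Put

$$r_t=1-\frac{G_t}K,\qquad \xi_t=\rho_{t+1}-r_t,\qquad X=\sum_{t=0}^{K-1}\xi_t .$$

Since $L(u^t)=K+K\xi_t$, every $\xi_t$ is nonnegative. Moreover $r_0=1$ and $r_{t+1}=(1-1/K)r_t-\xi_t/K$. Using $(1-1/K)^{K-1}\ge1/e$ and $(1-1/K)^K\le e^{-1-1/(2K)}\le1/e-1/(8K)$, we obtain

$$r_K\le\frac1e-\frac1{8K}-\frac X{3K}.\tag{4}$$

The left side of (i) is at most $r_K$, so we may assume that $r_K>1/e-\eta/20$. Then

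$$K>1/\eta,\qquad X<\eta K/6,\qquad \rho_{t+1}\ge r_t>1/3\quad(0\le t<K).\tag{5}$$

Also, $\rho_{t+1}$ is at most the average of $\rho_1,\dots,\rho_{t+1}$, hence at most $1+X/(t+1)$. Therefore

$$\rho_{t+1}\le2\qquad(K/8\le t<K).\tag{6}$$

In particular, every site has middle weight at most $2$.

Let $\bar\rho=G_K/K$ be the average increment, so that $\bar M_j\le\bar\rho$ for all $j$. Call Site $j$ *tight* if $\bar M_j\ge\bar\rho-\eta$. Put $h=\lceil1000\eta K\rceil$ and $\delta=2h/K$, so that $2000\eta\le\delta\le2002\eta$. Appendix 1 proves three facts about every tight site $j$:

- (a) its middle weight is at least $0.15$;
- (b) $\sum_{s=t_1+1}^{t_2}\big(M_j(s-1)-M_j(s)-\delta\big)^+\le0.002$;
- (c) it is not one of $j_1,\dots,j_{t_2}$.

There are two cases.

1. *Step 2 keeps fewer than $q$ tight sites.* Tight sites come first in the scan, so all of them are scanned. Whether kept or not, each ends with at least half of its middle weight marked. By (a), this is at least $0.075$.

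   Take $\theta=14\eta$. Every site, tight or not, then satisfies
   $$\sum_{A\ni j}w_A(1-\bar u_A-\theta\chi_A)\le\bar\rho-\eta .$$
   The marked cells weigh at most $2q\le0.021K$, so raising their multipliers costs at most $0.3\eta K$. Furthermore, $\sum_Aw_A\bar u_A+K\bar\rho$ is the average of the values $L(u^t)$, which is $K+X$. Hence
   $$U_1\le K+X+0.3\eta K-\eta K\le(1-\eta/2)K .$$
   By (4), $G_K\ge(1-1/e)K$. Thus $1-G_K/U_1\le1/e-\eta/4$, and (i) holds.

2. *Step 2 keeps a set $O$ of $q$ tight sites.* By (c), $O$ is disjoint from $S=\{j_s:t_1<s\le t_2\}$. For $o\in O$, let $a_{so}$ be the weight of the cells first marked by $o$ that have $\tau(A)=s$. Each cell is counted in at most one $a_{so}$, and such a cell contains both $j_s$ and $o$.

   By (a), $\sum_sa_{so}\ge0.075$. Since $a_{so}\le M_o(s-1)-M_o(s)$, Fact (b) gives
   $$\sum_{s,o}\min(a_{so},\delta)\ge0.073\,q\ge0.0007K.\tag{7}$$

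   We turn some of these pairs into edges by the random sampling technique of Clarkson and Shor [5]. The set $W=O\cup S$ has at most $K$ sites, each of middle weight at most $2$. Hence the middle cells with $|A\cap W|>10^4$ weigh at most $0.0002K$. Call a pair $(s,o)$ *good* if $a_{so}$ counts some cell with $|A\cap W|\le10^4$. The good pairs contribute at least $0.0005K$ to (7).

   Put each site of $W$ in $J$ independently with probability $10^{-4}$. For a good pair and its cell $A$, the event $A\cap J=\{j_s,o\}$ has probability at least
   $$10^{-8}(1-10^{-4})^{10^4-2}\ge10^{-8}/3 .$$
   When it occurs, the demand that created $A$ witnesses the edge $j_so$ of $D(J)$. Thus, for some $J$, the edges of $D(J)$ between $S$ and $O$ contribute at least $10^{-12}K$ to (7).

   Give each of these edges the value $\min(a_{so},\delta)/\delta\in[0,1]$. The values at $o$ sum to at most $2/\delta$. By (6), those at $j_s$ sum to at most $\rho_s/\delta\le2/\delta$. The incidence matrix of a bipartite graph is totally unimodular. Hence there is a subgraph with maximum degree at most $\lceil2/\delta\rceil\le1/\eta$ and with at least $10^{-12}K/\delta\ge10^{-16}K/\eta$ edges. This is (ii). $\square$

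To pass to regular graphs we use a theorem of Chakraborti, Janzer, Methuku and Montgomery [3, Theorem 1.13]:

> For each $\lambda\ge1$ there is $c(\lambda)>0$ such that every graph with average degree $\bar d$ and maximum degree at most $\lambda\bar d$ contains an $r$-regular subgraph for every positive integer $r\le c(\lambda)\bar d$.

**Proposition 1.** There is an absolute constant $\alpha>0$ such that, for every instance of the problem of Section 2 and every way of breaking ties,

$$\frac{z^*-z_G}{z^*-z_R}\le\frac{z-z_G}{z-z_R}\le\frac{U-z_G}{U-z_R}\le\frac1e-\frac{\alpha}{p(C,K)}.$$

*Proof.* The first two inequalities follow from $z_R\le z_G\le z^*\le z\le U$. Write $p=p(C,K)$ and $c_0=c(10^{16})$. Apply Lemma 1 with

$$\eta=\frac{\alpha_1}p,\qquad \alpha_1=\min\{10^{-5},\,10^{-16}c_0\}.$$

A graph as in (ii) has average degree $\bar d\ge2\cdot10^{-16}/\eta$ and maximum degree at most $10^{16}\bar d$. Since $c_0\bar d\ge2p$, it would contain a $(p+1)$-regular subgraph, contrary to the definition of $p$. So (i) holds, and we may take $\alpha=\alpha_1/20$. $\square$

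The tight examples in [1, 6, 9] rest on specially chosen incidence patterns. For the converse, the revenues must be placed on a regular graph that is given in advance. We construct the greedy run backwards, starting from its last and smallest increment.

**Proposition 2.** There is an absolute constant $\beta$ such that, for every $C$ and $K$, some instance derived from $(C,K)$ has zero fixed costs and satisfies, however ties are broken,

$$\frac{z^*-z_G}{z^*-z_R}\ge\frac1e-\frac{\beta}{p(C,K)}.$$

*Proof.* Write $p=p(C,K)$. Errors are nonnegative, so by enlarging $\beta$ we may assume that $p$ exceeds any fixed constant. Let $H$ be a $p$-regular subgraph of some $D(J)$. We may take $J$ to be its vertex set, of size $N$ with $p<N\le K$.

Distinct edges have distinct witnesses. By choosing step functions $\varphi_i$, we can give one witness of each edge any nonnegative revenue at the two ends of that edge, and zero at the other sites of $J$. All other demands receive zero revenues. It therefore suffices to choose edge weights, a subset of the sites and a number of facilities.

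1. *Choice of two sets of sites.* Colour the vertices independently: red with probability $1/2000$, blue with probability $1/2$ and white otherwise. Let $B$ consist of the blue vertices with at most $p/1000$ red neighbours. Let $O$ consist of the red vertices with at least $p/4$ neighbours in $B$ and at least one white neighbour.

   Condition on a given vertex being red. For large $p$, each of its neighbours lies in $B$ with probability at least $0.49$. The fraction of its neighbours in $B$ is therefore at least $1/4$ with probability at least $(0.49-0.25)/0.75=0.32$. The probability that it has no white neighbour is at most $0.51^p$. Hence it lies in $O$ with conditional probability at least $1/4$. Fix a colouring for which
   $$k:=|O|\ge N/8000 .$$

2. *Choice of weights.* Put $T=\lfloor N/10\rfloor$ and $\ell_t=1+3t/T$. All edge weights start at zero. Each $o\in O$ has a *reserve* $R_o$, also initially zero. For $t=1,\dots,T$, perform the following trial.

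   - Add $3/T$ to every reserve. Let $R^t$ be the resulting sum of all reserves.
   - Draw a vertex $b$ of $H$ uniformly, independently of the past. Let $R(b)$ be the sum of the reserves of its neighbours in $O$.
   - *Accept* $b$ if it lies in $B$, has not been drawn before, and satisfies $R(b)\ge\ell_t$. In that case, for each neighbour $o\in O$, transfer the amount $\ell_tR_o/R(b)$ from $R_o$ to the weight of the edge $bo$.

   An accepted vertex receives total weight $\ell_t$. During Trial $t$, both before and after the transfer, every $o\in O$ satisfies
   $$1+(\text{weight of the edges at }o)+R_o=\ell_t,\qquad 0\le R_o\le3.\tag{8}$$
   Appendix 2 shows that $\mathbb E\sum_tR^t\le10N^2/p$. Fix an outcome for which
   $$\sum_{t=1}^TR^t\le\gamma k^2/p,\qquad \gamma=10\cdot8000^2 .\tag{9}$$

3. *Total weight.* Let $b_1,b_2,\dots$ be the accepted vertices in order. Suppose that $b_i$ is accepted in Trial $t(i)$, and put $g_i=\ell_{t(i)}$ and $\Gamma_i=g_1+\dots+g_i$. Summing (8) over $O$ gives $kg_i=k+\Gamma_{i-1}+R^{t(i)}$, that is,
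   $$k+\Gamma_i=(1+1/k)(k+\Gamma_{i-1})+R^{t(i)}/k .$$
   By (9), for every $i\le k$ for which $b_i$ exists and for large $p$,
   $$k+\Gamma_i\le ek(1+\gamma/p)\le3k.\tag{10}$$
   At least $k$ vertices are accepted. Otherwise, (8) and (10) would give $R^t\ge k/2$ whenever $\ell_t\ge3.5$. There are at least $T/6\ge k/70$ such trials, which contradicts (9) when $p>140\gamma$.

4. *The instance.* Retain the sites $O\cup\{b_1,\dots,b_k\}$ and open $k\le K$ facilities. The edges at $b_1,\dots,b_k$ keep their weights. For each $o\in O$, one edge from $o$ to a white vertex receives weight $1-1/p$; its witness is now a private demand of $o$. All other edges have weight zero. Thus $z_R=0$.

   Suppose that the heuristic has so far chosen $b_k,\dots,b_{i+1}$. Each remaining $b_l$ has increment $g_l$, and $g_1<\dots<g_i$. By (8) at the end of Trial $t(i)$, each $o\in O$ has increment at most $g_i-1/p$. The next choice is therefore $b_i$, with no tie. It follows that $z_G=\Gamma_k$.

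   The set $O$ covers every edge of positive weight, so $z^*=\Gamma_k+k(1-1/p)$. By (10),
   $$\frac{z^*-z_G}{z^*}\ge\frac{1-1/p}{e(1+\gamma/p)}\ge\frac1e-\frac{\gamma+1}{p}.\qquad\square$$

Together with (1), the two propositions answer the question of the introduction.

**Corollary 1.** Let $\varepsilon(C,K)$ be the supremum of the greedy error over all instances derived from $(C,K)$. For every $C$ and $K$,

$$\frac{\alpha}{p(C,K)}\le\frac1e-\varepsilon(C,K)\le\frac{\beta}{p(C,K)}.$$

The same holds if $z^*$ is replaced by $z$ or by $U$ in the definition of the error, and also if fixed costs are required to be zero.

**Corollary 2.** Consider a family of revenue matrices that is closed under deletion of columns and nondecreasing transformations of individual rows. The greedy error is bounded away from $1/e$ on this family, uniformly in $K$, if and only if the regular subgraphs of its graphs $D(J)$ have bounded degree.

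## 6. Application to standard types of data

Call revenues *distance-based* if $c_{ij}$ is a nonincreasing function of the distance from $i$ to $j$, where the function may depend on $i$. This includes weighted distances, rounded distances and covering radii, and hence the tree and planar Euclidean data of [9]. Sites are taken to be at distinct locations.

**Corollary 3.** The following bounds hold for $p=p(C,K)$. Each can be substituted in Proposition 1, with arbitrary fixed costs.

| | Data | Upper bound on $p$ |
|---|---|---|
| 1 | Arbitrary revenues | $K-1$ |
| 2 | Nonnegative revenues, at most $d\ge1$ nonzero entries per column | $d$ |
| 3 | Coverage with 2-shallow cell complexity at most $cn$, $c\ge1$ | $2c$ |
| 4 | Distance-based revenues on a tree | $1$ |
| 5 | Distance-based revenues on a connected undirected planar network | $5$ |
| 6 | Distance-based revenues in the Euclidean plane | $5$ |
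| 7 | Coverage of weighted points by half-spaces of $\mathbb R^3$ | $5$ |

*Proof.* Only sets with $|J|\ge3$ need attention. Row 1 is immediate. In Row 2, the edges at $j$ have distinct witnesses, each with $c_{ij}>0$. The hypothesis of Row 3 says that, in every set $J$, at most $c|J|$ pairs occur as the exact set of sites covering a point [2]. These pairs include all edges of $D(J)$, and we may take $J$ to be the vertex set of the regular subgraph.

For Rows 4 and 5, sites and demands are vertices and edge lengths are positive. Assign each vertex to its nearest site of $J$, breaking ties by index. The resulting regions are connected. Let $i$ witness $jj'$, and let $v$ lie on a shortest path from $i$ to $j$. For $l\in J\setminus\{j,j'\}$,

$$\operatorname{dist}(v,l)\ge\operatorname{dist}(i,l)-\operatorname{dist}(i,v)>\operatorname{dist}(i,j)-\operatorname{dist}(i,v)=\operatorname{dist}(v,j).$$

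The same holds with $j'$ in place of $j$. The walk from $j$ through $i$ to $j'$ therefore stays in the regions of $j$ and $j'$, and these regions are adjacent. So $D(J)$ is a minor of the network. It is a forest in Row 4 and planar in Row 5.

In Row 6, the same inequality gives a point whose nearest sites are exactly $j$ and $j'$. Hence $D(J)$ is a subgraph of the planar Delaunay graph.

For Row 7, suppose that a regular subgraph $H$ of degree at least 6 has vertex set $J$. We may take the half-spaces to be open, with no demand on a boundary, so that small perturbations change nothing. If the half-spaces of $J$ cover $\mathbb R^3$, then four of them do, by Helly's theorem. Every edge meets these four, so any other vertex has degree at most 4, a contradiction.

Otherwise, after a translation and a perturbation, the half-spaces are $\{x:v_j\cdot x>1\}$ with the points $v_j$ in general position. A witness of $jj'$ gives an open half-space containing $v_j$, $v_{j'}$ and no other of these points. A point that is not a vertex of their convex hull lies in the hull of four others, and so would have degree at most 4. Thus all the points are vertices. The vertices of a polytope in an open half-space induce a connected graph, so every edge of $H$ is an edge of the hull. Then $H$ is planar, again a contradiction. $\square$

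Row 6 does not extend to three dimensions. Place sites at $(a,0,0)$ and $(0,b,1)$ for integers $1\le a,b\le\nu$. A demand at $\big(a,\,b,\,(a^2-b^2+1)/2\big)$ is equidistant from these two sites and strictly farther from all others. Thus $D(J)$ contains the complete bipartite graph of degree $\nu$. By Proposition 2, distance-based revenues in $\mathbb R^3$ produce errors arbitrarily close to $1/e$.

The criterion of Corollary 2 is strictly weaker than a linear bound on the number of edges. Pyber, Rödl and Szemerédi [8] constructed $n$-vertex graphs with average degree $\Omega(\log\log n)$ and no regular subgraph of degree 3 or more. Their edge–vertex incidence matrices have superlinear 2-shallow cell complexity but $p\le2$, so the greedy error on them is at most $1/e-\alpha/2$.

This density is the largest possible. Janzer and Sudakov [7] proved that, for each $r$, average degree $C_r\log\log n$ forces an $r$-regular subgraph. Hence, in any family as in Corollary 2 whose error stays away from $1/e$, the graphs $D(J)$ have $O(|J|\log\log|J|)$ edges.

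## 7. Conclusion and future directions

One ordinal parameter determines, up to constant factors, the margin by which the greedy heuristic improves on $1/e$ in the worst case. One additional scan of the data certifies a margin of that order. Two questions remain.

- The constant $\alpha$ obtained here is extremely small, and $\beta$ is very large. The results do not account for the size of the errors observed in [9], and they do not improve numerically on the exact bounds in $K$ and $d$. The exact worst cases on trees and in the plane are not determined here.
- The bound $U$ has not been tested computationally. Its parameters were chosen for the proof. Inequality (3) remains valid for other choices, which may perform better in practice.

## Appendix 1. Properties of tight sites

The notation and assumptions are those of Lemma 1. Let $j$ be tight and put $\sigma(t)=\rho_{t+1}-M_j(t)\ge0$. Tightness means that $\sum_{t=0}^{K-1}\sigma(t)\le\eta K$. By (5) and the choice of $h$,

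$$K>10^5,\qquad h\le0.011K,\qquad \eta K/h\le0.001,\qquad X/h\le0.001 .$$

*Proof of (a).* By monotonicity,

$$M_j(t_1)\ge\frac1h\sum_{t=t_1}^{t_1+h-1}\big(\rho_{t+1}-\sigma(t)\big)\ge r_{t_1+h}-0.001,$$

$$M_j(t_2)\le\rho_{t_2+1}\le\frac1h\sum_{t=t_2-h+1}^{t_2}(r_t+\xi_t)\le r_{t_2-h}+0.001 .$$

By (5), $r_t$ falls by at least $1/(3K)$ at each step. Hence

$$r_{t_1+h}-r_{t_2-h}\ge\frac{K/2-2-2h}{3K}\ge0.159,$$

and $M_j(t_1)-M_j(t_2)\ge0.157$.

*Proof of (b).* Let $t_1+1-h\le t\le t_2-1$. Then $t\ge K/8$ and $t+h<K$. By (6), $r_t-r_{t+h}\le2h/K=\delta$. Therefore

$$M_j(t)-M_j(t+h)\le\rho_{t+1}-\rho_{t+h+1}+\sigma(t+h)\le\delta+\xi_t+\sigma(t+h).$$

Nonnegative numbers $a_s$ satisfy $\sum_s(a_s-\delta)^+\le(\sum_sa_s-\delta)^+$. Consequently,

$$\sum_{s=t+1}^{t+h}\big(M_j(s-1)-M_j(s)-\delta\big)^+\le\xi_t+\sigma(t+h).$$

Sum over the stated range of $t$. Each $s$ with $t_1<s\le t_2$ appears $h$ times, so the sum in (b) is at most $(X+\eta K)/h\le0.002$.

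*Proof of (c).* If $j$ were among the first $t_2$ choices, then $\sigma(t)=\rho_{t+1}>1/3$ for $t_2\le t<K$. This would give $\sum_t\sigma(t)>K/12>\eta K$. $\square$

## Appendix 2. Expected reserves in Proposition 2

Let $\Phi=\sum_{o\in O}R_o^2$. In Trial $t$, the addition of $3/T$ to every reserve raises $\Phi$ by at most $6R^t/T$. For large $N$, this is at most $62R^t/N$.

Call a vertex of $B$ *fresh* if it has not yet been drawn. Suppose that a fresh vertex $b$ is drawn and accepted, and put $\mu=\ell_t/R(b)\in(0,1]$. Since $b$ has at most $p/1000$ neighbours in $O$, the Cauchy–Schwarz inequality shows that $\Phi$ falls by

$$(2\mu-\mu^2)\sum_{o\in O,\ o\sim b}R_o^2\ \ge\ \frac{1000\,\mu R(b)^2}{p}\ \ge\ \frac{1000\,R(b)}p .$$

If a fresh vertex $b$ is drawn and not accepted, then $R(b)<4$ and $\Phi$ is unchanged. In both cases the fall is at least $1000(R(b)-4)/p$. Other draws leave $\Phi$ unchanged.

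Let $Y_t$ be the number of vertices of $O$ with fewer than $p/8$ fresh neighbours just before the draw. Reserves are at most 3, so

$$\sum_{b\text{ fresh}}R(b)\ge\frac p8\,(R^t-3Y_t).$$

Given the past, the expected fall of $\Phi$ is therefore at least

$$\frac{125R^t}N-\frac{375Y_t}N-\frac{4000}p .$$

To bound $Y_t$, consider $o\in O$ with $\nu\ge p/4$ neighbours in $B$. The number of the $T$ draws that land among them is binomial, with mean and variance at most $\nu/10$. If $o$ is counted in $Y_t$, this number exceeds $\nu/2$. By Chebyshev's inequality, that has probability at most $1/\nu\le4/p$. Hence $\mathbb E\,Y_t\le4N/p$.

The expected change of $\Phi$ in Trial $t$ is thus at most $-63\,\mathbb E R^t/N+5500/p$. Since $\Phi$ starts at zero and stays nonnegative,

$$\mathbb E\sum_{t=1}^TR^t\le\frac{5500\,TN}{63\,p}\le\frac{10N^2}{p}.\qquad\square$$
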